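# An Entropy Threshold for the Exact Approximation of Discrete Particle Filters

Claude

*Autonomous unpublished manuscript*

**Abstract:** The approximate Rao-Blackwellised particle filter attaches a local filter of $M$ particles to each of $N$ top-level particles. With ordinary resampling it is consistent as $N\to\infty$ for every $M$. We ask whether this remains true when the top level is a discrete particle filter, as has been proposed for switching models. We consider well-specified, strongly mixing models, non-degenerate test functions, and pruning with non-positively correlated survival indicators. At any fixed time, consistency fails. The long-run average mean squared error nevertheless vanishes as $N\to\infty$ if and only if the relative entropy rate of the local filters is at most the conditional entropy rate of the regimes given the data. Strictly below this threshold, the error is of exact order $N^{1-\alpha}$, $N^{-1}\log N$ or $N^{-1}$, according to whether an exponent $\alpha>1$ is less than, equal to or greater than two.

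**Keywords:** Discrete Particle Filter; Monte Carlo Method; Multiplicative Cascades; Optimal Filtering; Switching Models

## 1. INTRODUCTION

Consider a hidden Markov chain $(X_n,Z_n)$ on $\mathcal X\times\mathcal Z$, where the regime space $\mathcal X$ has $K$ elements, $2\le K<\infty$. The chain starts from a fixed point $\xi_0$. Writing $\xi=(x,z)$, its transition density is $f(\xi'|\xi)$ with respect to the product of counting measure and a probability measure $\nu$. The observation $Y_n$ has density $g(\cdot|X_n,Z_n)$ with respect to a probability measure $\lambda$. The data come from this model, and $\pi_n$ denotes the law of $(X_n,Z_n)$ given $Y_{1:n}$.

The approximate Rao-Blackwellised particle filter (ARBPF) of Johansen et al. [2012] follows $N$ regime paths and integrates out $Z$ along each of them with $M$ local particles. It is called exact because it converges as $N\to\infty$ with $M$ fixed. Section 3.1 of that paper proposes the discrete particle filter of Fearnhead and Clifford [2003] for the top level, and asserts that the resulting algorithm is valid.

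The extended target distribution is indeed unchanged, and the likelihood estimate remains unbiased. However, the discrete filter never holds two copies of one path. Once $N\ge K^{n-1}$, increasing $N$ has no effect on the output at time $n$, and the noise of the local filters is still present. That noise can only be averaged over *different* paths. The question is whether the posterior supplies plausible paths faster than the local filters accumulate noise.

Our main contribution is to answer this under strong mixing. Theorem 1 locates the threshold. Away from it, the theorem gives the cumulative error up to constant factors, simultaneously for all $n$ and $N$. At the threshold we prove convergence but do not find its rate.

Existing convergence results for random-weight and nested filters [Fearnhead et al., 2008, Naesseth et al., 2015, Rohrbach and Jack, 2022] use resampling that duplicates particles. The treatment of the discrete filter in Whiteley et al. [2010] uses exact Kalman weights.

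The closest mathematical precedents lie elsewhere. Without pruning, the weights form a multiplicative cascade, and our threshold is a version of the criterion of Kahane and Peyrière [1976] and Biggins [1977]; see Biggins and Kyprianou [2004] for types and random environments. From that literature we borrow size-biasing [Lyons, 1997] and the tail exponent [Guivarc'h, 1990]. The link between squared weights and logarithmic loss comes from directed polymers [Carmona and Hu, 2002, Comets et al., 2003].

The time scales $N^{\alpha-1}$ and $N$ also occur for noisy travelling fronts [Birzu et al., 2018]. Tourniaire [2022] established the former for a branching diffusion with absorption, and Bérard and Gouéré [2010] analysed selection of the $N$ best particles. Those results concern different dynamics. Here pruning is unbiased, its level depends on the whole population, and all paths share random observations. To our knowledge, neither the threshold for this algorithm nor its finite-$N$ rates have been obtained before.

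## 2. EXACTNESS OF THE DISCRETE ARBPF

### 2.1 Discrete Particle Filter with Local Particle Filters

The local filters use a proposal density $q(z'|\xi,x',y)$ with respect to $\nu$, and weights
$$w(\xi,x',z',y)=\frac{f(x',z'|\xi)\,g(y|x',z')}{q(z'|\xi,x',y)}.$$
Each path $v$ in the population $\mathcal P_n\subset\mathcal X^n$ carries a weight $U_v$ and a probability measure $s_v$ on $\mathcal X\times\mathcal Z$. We allow $N=\infty$, meaning that nothing is pruned.

---

**Algorithm 1** Discrete ARBPF

*At time $0$*

- Set $\mathcal P_0=\{\emptyset\}$, $U_\emptyset=1$ and $s_\emptyset=\delta_{\xi_0}$.

*At times $n\ge1$*

- If $|\mathcal P_{n-1}|\le N$, keep every path and set $\tau=0$. Otherwise solve $\sum_v\min(1,U_v/\tau)=N$ and select $N$ distinct paths with inclusion probabilities $\min(1,U_v/\tau)$. Give each survivor the weight $\widetilde U_v=\max(U_v,\tau)$.
- Independently for each survivor $v$ and each $x'\in\mathcal X$, draw $\xi^1,\dots,\xi^M$ i.i.d. from $s_v$, and then $Z^j\sim q(\cdot|\xi^j,x',Y_n)$. With $w^j=w(\xi^j,x',Z^j,Y_n)$, add the path $vx'$ to $\mathcal P_n$ and set
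$$G_{vx'}=\frac1M\sum_jw^j,\qquad U_{vx'}=\widetilde U_vG_{vx'},\qquad s_{vx'}=\frac{\sum_jw^j\delta_{(x',Z^j)}}{\sum_jw^j}.$$
- Return $\widehat p(Y_{1:n})=\sum_{v\in\mathcal P_n}U_v$ and $\widehat\pi_n=\sum_{v\in\mathcal P_n}U_vs_v/\widehat p(Y_{1:n})$.

---

We make two assumptions.

**(A1)** The densities $f$, $g$ and $q$ take values in $[\epsilon,1/\epsilon]$ for some $\epsilon\in(0,1)$.

**(A2)** Given the past, the survival indicators of any two distinct paths have non-positive covariance.

Pivotal sampling satisfies (A2) for any prescribed inclusion probabilities [Deville and Tillé, 1998, Srinivasan, 2001]. Systematic sampling is discussed in Section 3.3.

### 2.2 The Entropy Threshold

For $v\in\mathcal X^t$, let $\widehat p(v,Y_{1:t})$ be the product of the factors $G$ along $v$. The relative error $\Lambda_v=\widehat p(v,Y_{1:t})/p(v,Y_{1:t})$ has conditional mean one given the data. Writing Ent for Shannon entropy, define
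$$h=\lim_t\frac1t\operatorname{Ent}(X_{1:t}|Y_{1:t}),\qquad \kappa_M=\lim_t\frac1t\,\mathbb E\sum_{v\in\mathcal X^t}p(v|Y_{1:t})\,\Lambda_v\log\Lambda_v,$$
$$\psi(\beta)=\lim_t\frac1t\log\mathbb E\sum_{v\in\mathcal X^t}\{p(v|Y_{1:t})\Lambda_v\}^\beta,\qquad \alpha=\sup\{\beta\ge1:\psi(\beta)\le0\}.$$
Lemma 1 shows that these limits exist. The quantity $\kappa_M$ is the relative entropy rate of the ARBPF extended target with respect to the law of the local filter, averaged over paths and data. Put $r(\infty)=0$ and
$$r(N)=\begin{cases}N^{1-\alpha},&\alpha<2,\\ (1+\log N)/N,&\alpha=2,\\ 1/N,&\alpha>2.\end{cases}$$

Lower bounds require a test function that is affected by local sampling. Call a bounded $\varphi$ *non-degenerate* if there are $x'\in\mathcal X$, $c>0$ and a set $\mathcal Y_0$ with $\lambda(\mathcal Y_0)>0$ such that
$$\operatorname{Var}_{Z\sim q(\cdot|\xi,x',y)}\big[w(\xi,x',Z,y)\{\varphi(x',Z)-b\}\big]\ge c$$
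for all $\xi$, all $y\in\mathcal Y_0$ and every value $b$ that some $\pi_n(\varphi)$ can take.

Under (A1), every indicator $\mathbf 1\{z\in A\}$ with $0<\nu(A)<1$ qualifies: the bracket is at least $\epsilon^3(1-b)$ on $A$ and at most $-\epsilon^3b$ elsewhere. A regime indicator $\mathbf 1\{x=x'\}$ qualifies whenever the variance of $w(\xi,x',Z,y)$ is bounded below in the same way.

Constants $c,C>0$ may depend on the model, $q$, $M$, $\varphi$ and fixed exponents. They never depend on $n$, $N$ or the pruning scheme. We write $\asymp$ for equality up to such constants.

**Theorem 1.** *Assume (A1)–(A2), and fix $M\ge1$ and a bounded $\varphi$. For $n\ge1$ and $1\le N\le\infty$, let*
$$\mathcal E_{n,N}=\sum_{k=1}^n\mathbb E\{\widehat\pi_k(\varphi)-\pi_k(\varphi)\}^2,\qquad L_n=\frac{\widehat p(Y_{1:n})}{p(Y_{1:n})}.$$

*(a) If $\kappa_M<h$, then $\alpha>1$ and $\mathcal E_{n,N}\le C\{1+n\,r(N)\}$. If $\varphi$ is non-degenerate, then*
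$$\mathcal E_{n,N}\asymp1+n\,r(N).$$

*(b) If $\kappa_M=h$, then $\mathcal E_{n,N}/n\to0$ as $\min(n,N)\to\infty$.*

*(c) If $\kappa_M>h$, then $\mathbb P(L_n>e^{-cn})\le Ce^{-cn}$. If $\varphi$ is non-degenerate, then $\mathcal E_{n,N}\asymp n$.*

*In all three cases, for non-degenerate $\varphi$, the mean squared error at time $n$ is at least $cK^{-n}$ for every $N$.*

For non-degenerate $\varphi$ the algorithm is therefore inconsistent at every fixed time, whereas
$$\lim_{N\to\infty}\limsup_{n\to\infty}\frac{\mathcal E_{n,N}}n=0\quad\Longleftrightarrow\quad\kappa_M\le h .$$
In case (a), the unpruned filter has summable squared errors. Its error thus tends to zero almost surely as time passes, although $M$ is fixed.

### 2.3 Proof of The Theorem

***Preliminaries.*** Put $c_0=\epsilon^2$ and $B=K\epsilon^{-4}$. Let $p_\pi$ be the density of the observations when the chain starts from the law $\pi$. By (A1), $p_\pi/p_{\pi'}\in[c_0,1/c_0]$ for records of any length.

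At time $k$, divide the weights and $\tau$ by $p(Y_{1:k})$. Call the weights $u_v$ before pruning and $\widetilde u_v$ afterwards, with $\widetilde u_v=0$ for deleted paths. Then $L_k=\sum_vu_v$. Set
$$\Gamma_k=\sum_vu_vs_v,\qquad I_k=\sum_v(u_v/L_k)^2,\qquad J_n=\sum_{k=0}^{n-1}\mathbb EI_k\ \ge1 .$$
Let $\mathcal F_k$ contain $Y_{1:k}$ and the variables of the algorithm up to the construction of $\mathcal P_k$. Let $\mathcal G_k$ contain, in addition, all the observations.

Pruning is unbiased for each weight, preserves the total weight, and has $\tau\le L_k/N$. Extension multiplies each weight, and also the total, by a factor in $[1/B,B]$. Since $|\mathcal P_k|\le NK$,
$$\sum_vu_v^2\le\mathbb E\Big[\sum_v\widetilde u_v^2\,\Big|\,\mathcal F_k\Big]\le\sum_vu_v^2+\tau L_k\le(1+K)\sum_vu_v^2. \tag{1}$$

Define
$$Q_k\phi(\xi)=\frac{\int f(\xi'|\xi)g(Y_k|\xi')\phi(\xi')\,d\xi'}{p(Y_k|Y_{1:k-1})},\qquad Q_{k,n}=Q_{k+1}\cdots Q_n,$$
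so that $c_0\le Q_{k,n}1\le1/c_0$. For a bounded, $\mathcal G_k$-measurable function $\phi$,
$$\mathbb E[\Gamma_{k+1}\phi\,|\,\mathcal G_k]=\Gamma_kQ_{k+1}\phi,\qquad \operatorname{Var}(\Gamma_{k+1}\phi\,|\,\mathcal G_k)\le C\|\phi\|_\infty^2L_k^2I_k. \tag{2}$$
For the variance bound, the extensions are conditionally independent and contribute at most $C\|\phi\|_\infty^2\sum\widetilde u_v^2$. Pruning contributes the variance of $\sum_v\widetilde u_v\,s_v(Q_{k+1}\phi)$. Separate the positive and negative coefficients and apply (A2) to each part. Both contributions are then controlled by (1).

For a horizon $n$, it follows that
$$\widetilde L_k=\Gamma_kQ_{k,n}1,\qquad k\le n,$$
is a $\mathcal G_k$-martingale running from $1$ to $L_n$, with $c_0L_k\le\widetilde L_k\le L_k/c_0$. The ratios $\rho_k=\widetilde L_{k+1}/\widetilde L_k$ have conditional mean one and lie in a fixed compact subset of $(0,\infty)$. On that set $\rho-1-\log\rho\asymp(\rho-1)^2$. Hence
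$$D_n:=-\mathbb E\log L_n\asymp\sum_{k<n}\mathbb E(\rho_k-1)^2\le CJ_n. \tag{3}$$

***The Unpruned Tree.*** A *type* is a pair $a=(s,\pi)$ of probability measures. Under $\mathbb P_a$, observations are generated from the initial law $\pi$, and an unpruned tree of local filters is grown from $s$. Let $R_v$ be the product of the factors $G$ along $v$, divided by $p_\pi(Y_{1:|v|})$, with $R_\emptyset=1$.

The type $a_v$ of a vertex consists of $s_v$ and the exact filter at that time. Given the past, the future observations and the unpruned subtree at $v$ have law $\mathbb P_{a_v}$. Different subtrees are independent given the past and all the observations. Put
$$\mu_t(a,\beta)=\mathbb E_a\sum_{|v|=t}R_v^\beta .$$
Unbiasedness gives $\mathbb E_a[\sum_{|v|=t}R_v\,|\,Y_{1:t}]=p_s(Y_{1:t})/p_\pi(Y_{1:t})$, so $\mu_t(a,1)=1$.

**Lemma 1.** *The limits $h$, $\kappa_M$ and $\psi(\beta)$ exist. For each $\beta\geq 0$, $\mu_t(a,\beta)\asymp e^{t\psi(\beta)}$ uniformly in $a$ and $t$. The function $\psi$ is convex, with $\psi(1)=0$ and $\psi'(1)=\kappa_M-h$.*

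*Proof.* Fix a path and the observations. Consider the $M$ particles drawn at the first step, together with the $M$ indices resampled at the second. By (A1), their joint density with respect to $\nu^{\otimes M}\otimes\text{uniform}$ lies between two positive constants. Given these variables, the rest of the local filter does not depend on $s$. Since the first factor $G$ is of order one and $p_\pi\asymp p_{\pi'}$, we obtain $\mu_t(a,\beta)\asymp\mu_t(a',\beta)$.

By the Markov property, $\sup_a\mu_t$ is submultiplicative and $\inf_a\mu_t$ is supermultiplicative. Fekete's lemma gives the limit $\psi$, together with
$$\inf_a\mu_t(a,\beta)\le e^{t\psi(\beta)}\le\sup_a\mu_t(a,\beta). \tag{4}$$
Convexity follows from Hölder's inequality.

For the derivative, define a law for the observations and a single path with its local filter by $\mathbb E_a^*F=\mathbb E_a\sum_{|v|=t}R_vF(v)$. The factor $p_\pi$ cancels. Under this law, $(Y_k,G_k,s_k)$ is a Markov chain whose transition depends only on $s_{k-1}$. The density comparison above gives a two-step Doeblin condition. Any two copies can therefore be coupled to agree after a time $T_c$ with $\mathbb ET_c\le C$.

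Let $S_t=\log R_v$ along the path. Changing the initial law and the first $k$ observations changes $\log p_\pi(Y_{1:t})$ by at most $C(1+k)$. The coupled values of $S_t$ thus differ by at most $C(1+T_c)$. So $d_t(a)=\mathbb E_a^*S_t$ varies by at most $C$ with $a$. The Markov property makes $d_t$ additive in $t$ up to a bounded error, whence $|d_t(a)-td|\le C$ for some $d$.

Now $\mu_t(a,1+\theta)=\mathbb E_a^*e^{\theta S_t}$ and $|S_t|\le t\log B$. Jensen's inequality, Hoeffding's lemma and (4) give
$$|\psi(1+\theta)-\theta d|\le C|\theta|/t+C\theta^2t\qquad\text{for every }t.$$
Hence $\psi'(1)=d$.

Coupling two copies of the hidden chain shows in the same way that $\operatorname{Ent}(X_{1:t}|Y_{1:t})$ is additive up to a bounded error, so $h$ exists. For the initial type $a_0=(\delta_{\xi_0},\delta_{\xi_0})$ we have $R_v=p(v|Y_{1:t})\Lambda_v$, and therefore
$$d_t(a_0)=\mathbb E\sum_vp(v|Y_{1:t})\Lambda_v\log\Lambda_v-\operatorname{Ent}(X_{1:t}|Y_{1:t}).$$
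Thus $\kappa_M$ exists and $d=\kappa_M-h$. ∎

***Error and Concentration of the Weights.***

**Lemma 2.** *We have $\mathcal E_{n,N}\le CJ_n$. If $\varphi$ is non-degenerate, the mean squared error at time $n$ is at least $c\,\mathbb EI_{n-1}$, and so $\mathcal E_{n,N}\asymp J_n$.*

*Proof.* We use the usual telescoping sum [Del Moral, 2004]. Put $b_k=\Gamma_kQ_{k,n}\varphi/\Gamma_kQ_{k,n}1$, so that $b_0=\pi_n(\varphi)$ and $b_n=\widehat\pi_n(\varphi)$. Then
$$b_{k+1}-b_k=\Gamma_{k+1}\phi_k/\widetilde L_{k+1},\qquad\phi_k=Q_{k+1,n}(\varphi-b_k).$$
The numerator has $\mathcal G_k$-conditional mean zero.

Given the observations, each transition of the hidden chain dominates $\epsilon^2$ times a probability measure that does not depend on the current state. Hence $\|\phi_k\|_\infty\le C(1-\epsilon^2)^{n-k}$. By (2),
$$\mathbb E(b_{k+1}-b_k)^2\le C(1-\epsilon^2)^{2(n-k)}\,\mathbb EI_k .$$
Apply Cauchy–Schwarz to the sum over $k$, and then sum over $n$.

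For the lower bound, the error at time $n$ is $\Gamma_n(\varphi-\pi_n\varphi)/L_n$, and $L_n\le BL_{n-1}$. Condition on $\mathcal G_{n-1}$, the pruning and the local ancestors $\xi^j$. The numerator is then a sum of independent terms, with variance at least $c\sum\widetilde u_v^2$ on $\{Y_n\in\mathcal Y_0\}$. Given $\mathcal F_{n-1}$ and the pruning, this event has probability at least $\epsilon\lambda(\mathcal Y_0)$. Now use (1). ∎

Since $I_{n-1}\ge K^{-(n-1)}$, this proves the last assertion of the theorem. It remains to estimate $J_n$.

***Above the Threshold.*** If $\kappa_M>h$, choose $\beta\in(0,1)$ with $\psi(\beta)<0$. By concavity, pruning does not increase the conditional mean of any $u_v^\beta$. Thus $\sum_{v\in\mathcal P_k}u_v^\beta\,\mu_{n-k}(a_v,\beta)$ is an $\mathcal F_k$-supermartingale, and
$$\mathbb EL_n^\beta\le\mathbb E\sum_{v\in\mathcal P_n}u_v^\beta\le Ce^{n\psi(\beta)}. \tag{5}$$
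Markov's inequality gives the likelihood bound, and Jensen's inequality gives $D_n\ge cn-C$. By (3) and $1\le J_n\le n$, we have $J_n\asymp n$. This proves (c).

***Below the Threshold.*** Suppose that $\kappa_M<h$. By Lemma 1, $\alpha>1$, $\psi<0$ on $(1,\alpha)$, and $\psi(\alpha)=0$ if $\alpha<\infty$. Fix $\gamma\in(1,\min(\alpha,2))$, so that
$$e_a:=\mathbb E_a\sum_vR_v^\gamma\in[1,C],$$
where the sum runs over the whole tree.

The key object measures the total future contribution of a path of weight $u$:
$$H_a(u)=\mathbb E_a\sum_v\Phi(uR_v),\qquad\Phi(u)=\frac{u^2}{1+u}.$$
Since $\Phi(u)\le u^\gamma$, we have $H_a(u)\le Cu^\gamma$. For $0<u\le1$, let $\ell(u)$ be $u^{\alpha-2}$, $1+\log(1/u)$ or $1$, according as $\alpha<2$, $\alpha=2$ or $\alpha>2$. Then $r(N)=\ell(1/N)/N$.

**Lemma 3.** *Uniformly in $a$ and $0<u\le1$, $H_a''(u)\asymp\ell(u)$. Consequently $H_a(u)\le Cu^2\ell(u)$.*

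*Proof.* Differentiation under the sum is justified by $e_a<\infty$, and gives
$$H_a''(u)=2\,\mathbb E_a\sum_vR_v^2(1+uR_v)^{-3}.$$
If $\alpha>2$, this is bounded above by $2\sum_t\mu_t(a,2)\le C$, and below by the root term.

Let $\alpha\le2$ and $A\ge1$. Let $\mathcal L$ be the set of vertices that are the first on their ancestral line to have $R_v\ge A$. On $\mathcal L$ we have $A\le R_v\le BA$.

Split the sum defining $\mu_t(a,\alpha)\asymp1$ according to whether the ancestral line has met $\mathcal L$. Lines that have not contribute at most $A^{\alpha-\gamma}\mu_t(a,\gamma)$, which tends to zero. By Lemma 1, the others contribute an amount of order $A^\alpha\,\mathbb E_a\#\{v\in\mathcal L:|v|\le t\}$. Therefore $\mathbb E_a|\mathcal L|\asymp A^{-\alpha}$.

A vertex of $\mathcal L$ has on average at most $B^\gamma\sup_ae_a$ descendants with $R\ge A$, counting itself. It follows that
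$$\mathbb E_a\#\{v:R_v\ge A\}\le CA^{-\alpha},\qquad\mathbb E_a\#\{v:A\le R_v\le BA\}\ge cA^{-\alpha}.$$
For $A<1$, the first expectation is at most $CA^{-\gamma}$. Hence
$$H_a''(u)\le2\,\mathbb E_a\sum_v\min(R_v,1/u)^2\le C+C\int_1^{1/u}A^{1-\alpha}\,dA\le C\ell(u).$$
Conversely, the disjoint intervals $[A,BA]$ with $A=(2B)^j\le1/u$, $j\geq0$, each contribute at least $cA^{2-\alpha}$. These contributions sum to at least $c\,\ell(u)$.

Finally, integrate twice, using $H_a(0)=H_a'(0)=0$. ∎

We now cut the run into *cycles*. At the start of a cycle, which is a stopping time, restart the clock and rescale the weights so that $L_0=\delta$. Here $\delta<1$ is a small constant to be chosen. Rescaling affects neither $\widehat\pi$ nor $I$. Let
$$\sigma=\inf\{t:L_t\notin(\delta^2,1)\},\qquad T=\min(\sigma,m),$$
where $m\ge1$ is known at the start. The cycle lasts $T$ steps. Expectations within it are conditional on the past, and constants are independent of $\delta$ until we fix it.

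Let $\phi$ be either $\Phi$ or $u\mapsto u^\gamma$, and put $V_a(u)=\mathbb E_a\sum_v\phi(uR_v)$. Thus $V_a$ is either $H_a$ or $F_a(u):=e_au^\gamma$. Define
$$\mathcal V_t=\sum_{v\in\mathcal P_t}V_{a_v}(u_v),\qquad\Delta_t[V]=\sum_{v\in\mathcal P_t}\mathbb E\big[V_{a_v}(\widetilde u_v)-V_{a_v}(u_v)\,\big|\,\mathcal F_t\big].$$
Pruning increases $\mathcal V$ by $\Delta_t[V]$ on average. Extension decreases it on average by the root terms $\sum_v\phi(\widetilde u_v)$. Optional stopping gives
$$\mathbb E\sum_{t<T}\sum_{v\in\mathcal P_t}\phi(\widetilde u_v)=\mathcal V_0-\mathbb E\mathcal V_T+\mathbb E\sum_{t<T}\Delta_t[V]. \tag{6}$$
Here $0\le\mathcal V_t\le CL_t^\gamma$, so $\mathcal V_0\le C\delta^\gamma$ and $\mathcal V_T\le C$.

Write $\Theta$ for the left side of (6) when $\phi=\Phi$, and put $\mathcal C=\mathbb E\sum_{t<T}I_t$. Before time $\sigma$ all weights are at most one, where $u^2/2\le\Phi(u)\le u^2$. Using (1), (2) and the martingale $\widetilde L$ with horizon $m$,
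$$\delta^4\mathcal C/2\le\Theta\le C\,\mathcal C,\qquad\mathbb E(\widetilde L_T-\widetilde L_0)^2\le C\Theta. \tag{7}$$

*Upper bound.* For $t<\sigma$ we have $\tau\le1/N$. Since $u\ell(u)$ is increasing, Lemma 3 gives
$$\Delta_t[H]\le\sum_{u_v<\tau}\frac{u_v}\tau H_{a_v}(\tau)\le Cr(N).$$
If $m\,r(N)\le\delta^\gamma$, then (6) gives $\Theta\le C\delta^\gamma$, and (7) gives $\mathbb E\widetilde L_T^2\le C\delta^\gamma$. Distinguishing downward exit, upward exit and no exit,
$$c_0\delta\le\mathbb E\widetilde L_T\le\frac{\delta^2+\mathbb E\widetilde L_T^2+\mathbb P(\sigma>m)}{c_0}.$$
As $\gamma>1$, we can now fix $\delta\le c_0^2/2$ so small that $\mathbb P(\sigma>m)\ge c_0^2\delta/2$. Every such cycle then has $\mathcal C\le C$, and has full length $m$ with conditional probability at least $c$.

Take $m=\min(n,\lfloor\delta^\gamma/r(N)\rfloor)$. If this is zero, the bound $J_n\le n$ suffices. Otherwise, at most $1+n/m$ cycles of full length can start before time $n$. The expected number of all cycles starting before $n$ is therefore at most $C(1+n/m)$. This proves
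$$J_n\le C\{1+n\,r(N)\}.$$

*Lower bound.* Since $J_n\geq1$, we may assume $N<\infty$. Let $m$ be arbitrary. For $t<\sigma$, at most $N$ survivors share a weight of at least $\delta^2$, so $\sum_v\widetilde u_v^\gamma\ge cN^{1-\gamma}$. By (6),
$$\mathbb E\sum_{t<T}\Delta_t[F]\ge cN^{1-\gamma}\,\mathbb ET-C. \tag{8}$$

We transfer this bound from $F$ to $H$ by convexity. For $0<b\le1$, let $\chi$ equal $u^\gamma$ on $[0,b]$ and continue along the tangent beyond $b$. Then $0\le\chi(u)\le\gamma b^{\gamma-1}u$.

The function $\omega(u)=u^{2-\gamma}\ell(u)$ is bounded, and $\omega(u)\ge c\,\omega(b)$ for $b\le u\le1$. The remainder $u^\gamma-\chi(u)$ therefore has second derivative
$$\gamma(\gamma-1)u^{\gamma-2}\mathbf 1\{u>b\}\le C\ell(u)/\omega(b).$$
By Lemma 3, $CH_a/\omega(b)-(F_a-e_a\chi)$ is convex on $[0,1]$ for large enough $C$. Applying Jensen's inequality to each $\widetilde u_v$ gives, for $t<\sigma$,
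$$\Delta_t[F]\le Cb^{\gamma-1}+C\Delta_t[H]/\omega(b).$$

Take $b=b_0/N$, with $b_0$ so small that the term $Cb^{\gamma-1}$ is at most half of the coefficient of $\mathbb ET$ in (8). Since $\omega(b)N^{1-\gamma}\ge c\,r(N)$, we obtain
$$\mathbb E\sum_{t<T}\Delta_t[H]\ge c\,r(N)\,\mathbb ET-C.$$
By (6) and (7), $r(N)\,\mathbb ET\le C(1+\mathcal C)$. Moreover, an exit forces $|\widetilde L_T-\widetilde L_0|\ge c_0\delta/2$, so (7) also gives $\mathbb P(\sigma\le m)\le C\,\mathcal C$.

Now divide the first $n$ steps into cycles, taking $m$ to be the remaining time in each. Every cycle except possibly the last ends by an exit. The expected number of cycles is thus at most $1+CJ_n$. Summing the bounds on $\mathbb ET$ gives $n\,r(N)\le C(1+J_n)\le CJ_n$. With Lemma 2, this proves (a).

***At the Threshold.*** Suppose that $\psi'(1)=0$, so that $\psi\ge0$. Put $W_m=\sum_{|v|=m}R_v$.

*Step 1: $\sup_a\mathbb E_a[-\log W_m]\le o(m)$.* Fix $\eta\in(0,1)$ and choose $\beta\in(1,2]$ with $\psi(\beta)/(\beta-1)<\eta\log K$.

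Given the observations, reveal the tree one vertex at a time. This writes $W_m$ as its bounded conditional mean plus martingale differences, the one at $v$ being bounded by $CR_v$. The inequality of von Bahr and Esseen [1965] states that $\mathbb E|\sum_i\Xi_i|^\beta\le2\sum_i\mathbb E|\Xi_i|^\beta$ for martingale differences and $1\le\beta\le2$. It yields
$$\mathbb E_aW_m^\beta\le Cm\,e^{m\psi(\beta)}.$$

Condition on the observations and the first $j=\lceil\eta m\rceil$ generations. Each of the $K^j$ subtrees has a total weight at generation $m$, measured relative to its root. These totals are independent, with conditional means at least $c_0$.

By Markov's inequality, with probability at least $1-C/m$, at least half of them have conditional $\beta$th moment at most $m^2e^{m\psi(\beta)}$. By Hölder's inequality, each of those is at least $c_0/2$ with conditional probability at least
$$c\,\{m^2e^{m\psi(\beta)}\}^{-1/(\beta-1)}.$$
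This bound multiplied by $K^j$ tends to infinity. Hence $W_m\ge c_0B^{-j}/2$ with probability tending to one, uniformly in $a$. Since $W_m\ge B^{-m}$ always,
$$\limsup_m\ \sup_a\mathbb E_a[-\log W_m]/m\le\eta\log B .$$
As $\eta$ is arbitrary, the claim follows.

*Step 2: $D_n/n\to0$ as $\min(n,N)\to\infty$.* Fix $\eta>0$, take $m$ large, and let $N\ge B^{2m}/\eta$.

If $I_k\ge\eta$, some path has weight at least $\eta L_k$. Its descendants at depth $t<m$ have weight at least $\eta B^{-2m}L_{k+t}\ge L_{k+t}/N$, so pruning leaves them untouched. By Step 1, for $m$ large enough,
$$\mathbb E[-\log(\widetilde L_{k+m}/\widetilde L_k)\,|\,\mathcal F_k]\le C-\log\eta+\sup_a\mathbb E_a[-\log W_m]\le\eta m.$$
If instead $I_k<\eta$, then (2) gives $\mathbb E[-\log\rho_k\,|\,\mathcal F_k]\le C\eta$.

Starting from time zero, advance by $m$ steps in the first case and by one step in the second, until fewer than $m$ steps remain. Summing gives $D_n\le C\eta n+Cm$.

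*Step 3: if $\psi(2)\ge0$, then $J_n\le C(1+D_n)$.* Group the pairs of distinct vertices in $W_m^2$ by their last common ancestor. Subtrees are conditionally independent with means at least $c_0$, so
$$\mathbb E_aW_m^2\ge c\sum_{t<m}\mu_t(a,2)\ge cm.$$

Fix $k\le n-m$ and generate the unpruned subtrees of $\mathcal P_k$ in advance. Given these subtrees and $\mathcal G_k$, the mean of $\widetilde L_{k+m}$ equals its unpruned value. Pruning can therefore only increase $\operatorname{Var}(\widetilde L_{k+m}|\mathcal G_k)$.

The unpruned value has the form $\sum_vu_vW^{(v)}$, with the $W^{(v)}$ independent given $\mathcal G_k$. Each $W^{(v)}$ has conditional mean at most $1/c_0$, and is at least $c_0$ times the variable $W_m$ of its subtree. Averaging the conditional variance over future observations gives
$$\mathbb E[(\widetilde L_{k+m}-\widetilde L_k)^2\,|\,\mathcal F_k]\ge(cm-c_0^{-2})\sum_vu_v^2 .$$
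Fix $m$ so that the right side is at least $L_k^2I_k$. Since the ratios $\rho_t$ are bounded,
$$\mathbb EI_k\le C\sum_{t=k}^{k+m-1}\mathbb E(\rho_t-1)^2 .$$
Summing over $k$ and using (3) proves the claim.

Steps 2 and 3, with Lemma 2, prove (b). ∎

## 3. EXTENSIONS AND VARIATIONS

### 3.1 Choosing the Number of Local Particles

A finite $M$, independent of the horizon, always restores the usual long-run rate.

**Proposition 2.** *Under (A1), $h\ge\epsilon^6/K$, $\kappa_M\le\epsilon^{-8}/M$ and $\psi(2)\le\epsilon^{-8}/M-\epsilon^6/K$. In particular, if $M>K\epsilon^{-14}$, then $\kappa_M<h$ and $\alpha>2$.*

*Proof.* We first prove a variance bound of the type given by Cérou et al. [2011]. Fix $v=x_{1:t}$ and the observations. The function $\xi\mapsto p(x_{k+1:t},y_{k+1:t}\,|\,\xi)$ varies by a factor of at most $\epsilon^{-2}$. Integrate it against the unnormalised local filter at time $k$ and divide by $p(v,y_{1:t})$. This gives a martingale running from $1$ to $\Lambda_v$.

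Each successive ratio of this martingale is an average of $M$ conditionally i.i.d. variables with mean one and values in $[0,\epsilon^{-8}]$. Therefore
$$\mathbb E[\Lambda_v^2\,|\,Y_{1:t}]\le(1+\epsilon^{-8}/M)^t.$$
By Jensen's inequality, $\mathbb E[\Lambda_v\log\Lambda_v|Y_{1:t}]\le\log\mathbb E[\Lambda_v^2|Y_{1:t}]$, which bounds $\kappa_M$.

Given the data and the earlier states, each regime has probability at least $\epsilon^6/K$. Hence $\max_vp(v|Y_{1:t})\le e^{-t\epsilon^6/K}$. This bounds $h$ and, with the second moment estimate, $\psi(2)$. ∎

### 3.2 Likelihood Estimation for Particle Markov Chain Monte Carlo

A common design aim is to keep the log-likelihood bias $D_n$ bounded as the record grows. Assume (A1)–(A2). If $\kappa_M>h$, then (5) shows that no choice of $N$ achieves this.

If $\kappa_M<h$, then (3) gives $D_n\le C\{1+n\,r(N)\}$. When also $\alpha\le2$, we have $\psi(2)\ge0$, so Step 3 applies and
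$$1+D_n\asymp1+n\,r(N).$$
The necessary and sufficient order of $N$ is thus $n^{1/(\alpha-1)}$ for $\alpha<2$, and $n\log n$ for $\alpha=2$. For $\alpha>2$, order $n$ suffices.

### 3.3 Other Selection Schemes

Fearnhead and Clifford [2003] prune by systematic sampling. This need not satisfy (A2), and its behaviour can depend on the ordering of the particles [Gerber et al., 2019]. Two parts of our analysis apply to it unchanged:

- All conclusions hold when $N\ge K^{n-1}$, since no pruning has yet occurred. This includes inconsistency at fixed times.
- The likelihood bound in Theorem 1(c) holds for every $N$, since (5) does not use (A2).

We do not claim the other finite-$N$ bounds for systematic sampling.

The threshold arises because paths cannot be copied. Suppose that each path is still extended in all $K$ ways, but pruning is replaced by multinomial resampling of $N$ equally weighted copies, each extended independently. Then (2) holds with $1/N$ in place of $I_k$. The proof of Lemma 2 gives the familiar time-uniform $O(1/N)$ bound for every $M$.

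## 4. EXAMPLE

Let $X_n$ be a two-state chain that switches with probability $\vartheta\in(0,1/2)$. Independently of it, let the $Z_n$ be i.i.d. uniform signs. Take $\nu$ and $\lambda$ uniform on $\{-1,1\}$, and
$$g(y|x,z)=1+\zeta yz,\qquad0<\zeta<1,$$
with the bootstrap proposal $q=1$. Assumption (A1) holds, and the regime indicators are non-degenerate.

Let $\bar g_M$ be the average of $M$ independent variables uniform on $\{1-\zeta,1+\zeta\}$. Each $\Lambda_v$ is a product of independent copies of $\bar g_M$, so
$$h=-\vartheta\log\vartheta-(1-\vartheta)\log(1-\vartheta),\qquad\kappa_M=\mathbb E[\bar g_M\log\bar g_M],$$
$$\psi(\beta)=\log\{\vartheta^\beta+(1-\vartheta)^\beta\}+\log\mathbb E\bar g_M^\beta .$$
By convexity, $\kappa_M$ is non-increasing in $M$. Expanding about one,
$$\kappa_M=\sum_{k\ge1}\frac{\mathbb E(\bar g_M-1)^{2k}}{2k(2k-1)}\ge\frac{\zeta^2}{2M}.$$
For any given $M$, the filter is therefore above the threshold once switches are sufficiently rare. The rate $1/N$ holds exactly when
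$$\{\vartheta^2+(1-\vartheta)^2\}(1+\zeta^2/M)<1.$$

Take $\vartheta=10^{-3}$ and $\zeta=0.9$. Then $h\approx0.007907$, while $\kappa_{51}>0.00794$ and $\kappa_{52}<0.00786$. Under (A2), Theorem 1 gives the following behaviour for a regime probability as $N\to\infty$.

| Local particles | Long-run average mean squared error |
|---|---|
| $1\le M\le51$ | bounded away from zero |
| $52\le M\le404$ | of order $N^{1-\alpha}$, with $1<\alpha<2$ |
| $M\ge405$ | of order $N^{-1}$ |

For $M=100$, solving $\psi(\alpha)=0$ gives $\alpha\approx1.19$. The long-run error then decays like $N^{-0.19}$, and keeping the log-likelihood bias bounded on a long record of length $n$ requires more than $n^5$ top-level particles.
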